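# Near-Optimal Tracking in Dynamic Environments with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds in terms of the function variation $V_T$ are usually obtained by restarting gradient descent, and by averaging several restart periods when $V_T$ is unknown. We ask how much better a learner can do when it sees one gradient per round, at the point it plays.

We consider convex $L$-smooth losses, fixed in advance, with gradients bounded by $2LR$ on a Euclidean ball of radius $R$. Our method knows the smoothness, the strong convexity modulus $\alpha\ge0$ and the noise level, but nothing about the variation. With high probability, its error at every round is at most $2\varepsilon$ plus a constant times the variation within a recent window. The window length is the optimal static oracle complexity of accuracy $\varepsilon$, up to logarithmic factors, and the bound holds for all $\varepsilon\ge LR^2/T^2$ at once.

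With exact gradients and $L=R=1$, the dynamic regret is $\widetilde O(1+\min\{T^{1/3}V_T^{2/3},\,V_T/\sqrt\alpha\})$. We prove that this is optimal up to logarithms for randomized learners in high dimension, when $1\le V_T\le T/8$ and $\alpha\le1/80$. As an application, we bound the excess risk of the optimal margin distribution machine at individual rounds, with unknown change points.

## Introduction

The optimal margin distribution machine (ODM) trains a classifier by controlling the mean and variance of its margins (Zhang and Zhou 2019). Zhang, Zhao, and Jin (2020) carried it to dynamic environments. They combine gradient descent learners that restart with different periods, and obtain dynamic regret $\widetilde O(\sqrt{TV_T})$. Their aim was to remove the assumption of Besbes, Gur, and Zeevi (2015) that $V_T$ is known. Zhang et al. (2018) achieve this through strongly adaptive regret.

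Two questions remain. First, the lower bounds of Besbes, Gur, and Zeevi rely on gradient noise. They do not determine the cost of tracking a smooth loss, such as that of ODM, from accurate gradients. For smooth convex losses, Wan, Zhang, and Song (2023) give $O(\sqrt{T(1+V_T)})$. Second, regret is a sum over the whole horizon. It does not guarantee that the classifier now in use is good, even if the environment has been quiet for a long time.

We answer both questions with one method. For smooth convex losses on a ball, with known smoothness, strong convexity and noise level, it performs as if an optimally tuned accelerated method had been started at every past round, up to logarithmic factors (Theorem 1). The resulting regret is shown below for $L=R=1$, with logarithms omitted (Theorem 2).

| Losses | Exact gradients | Additional cost of noise $\sigma$ |
|---|---|---|
| convex | $1+T^{1/3}V_T^{2/3}$ | $\sigma\sqrt T+(\sigma T)^{2/3}V_T^{1/3}$ |
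| $\alpha$-strongly convex | $1+V_T/\sqrt\alpha$ | $\sigma^2/\alpha+\sigma\sqrt{TV_T/\alpha}$ |

The last column recovers the known orders in $T$ and $V_T$. Theorem 3 matches the middle column in high dimension, for $1\le V_T\le T/8$ and $\alpha\le1/80$.

Acceleration under drift has been studied before. Madden, Becker, and Dall'Anese (2021) treat strongly convex losses whose minimizers move at bounded speed. The closest work is by Kamijima, Marumo, and Takeda (2026), who analyze an accelerated proximal gradient method without strong convexity and bound each round's error under gradual variation. We claim no priority for the use of acceleration under a steady drift. The point of Theorem 1 is that the variation is arbitrary and unknown, and that the guarantee holds at the queried point. Mazzetto and Upfal (2023) and Huang and Wang (2023) also adapt to an unknown window, but they optimize over stored samples. Our learner sees one gradient per round and stores $O(\log T)$ vectors.

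The main obstacle is that accelerated learners with different periods need gradients at different points, and every query is charged as a decision. We therefore let the candidates propose *steps* from one shared point. Each step passes through a gate, which opens only as far as that candidate's recent progress can pay for. A fast candidate can then respond to a change without disturbing a quiet period.

Several ingredients come from earlier work:

- Acceleration through optimism and iterate averaging follows Cutkosky (2019a) and Joulani et al. (2020).
- Learning the steps online follows Cutkosky, Mehta, and Orabona (2023).
- The gates draw on learners that lose almost nothing against inaction (Kapralov and Panigrahy 2011; Cutkosky 2019b).
- In static optimization, Lucas et al. (2019) add momenta with several damping rates, and Renegar and Grimmer (2022) run one copy of a method per target accuracy.

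The next section fixes the setting. We then describe the method, analyze it, and conclude with its limitations.

## Preliminaries

Norms are Euclidean, $[a]_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. We write $\Pi_{\mathcal Z}$ for the projection onto $\mathcal Z$. The horizon is $T\ge2$ and the confidence parameter is $\delta\in(0,1)$.

### Margin Distribution

For $\theta\in[0,1)$ and $\mu\in[0,1]$, the ODM loss on a labeled instance is

$$\ell(w;x,y)=\frac{[1-\theta-y\langle w,x\rangle]_+^2+\mu[y\langle w,x\rangle-1-\theta]_+^2}{(1-\theta)^2}.$$

If round $t$ has data distribution $\mathcal D_t$, its ODM risk is

$$f_t(w)=\tfrac12\|w\|^2+\lambda\,\mathbb E_{\mathcal D_t}\ell(w;x,y).\tag{1}$$

For $\theta=0$ and $\mu=1$, the expectation equals the margin variance plus the squared distance of the margin mean from 1. Our analysis uses only general properties of this risk, which we list next.

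### Dynamic Environments

Let $\mathcal W=\{w\in\mathbb R^n:\|w\|\le R\}$. At round $t$ the learner plays $w_t\in\mathcal W$ and observes only $g_t=\nabla f_t(w_t)+\xi_t$.

**Assumption 1.** The functions $f_1,\dots,f_T$ are fixed in advance. Each is $L$-smooth and $\alpha$-strongly convex on $\mathbb R^n$, where $0\le\alpha\le L$, and satisfies $\|\nabla f_t\|\le2LR$ on $\mathcal W$.

The gradient bound is automatic if $f_t$ has an unconstrained minimizer in $\mathcal W$. Otherwise it can be arranged by increasing $L$.

**Assumption 2.** Conditionally on the past, $\mathbb E e^{\langle\xi_t,y\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y\in\mathbb R^n$. Moreover, $\max_t\|\xi_t\|\le\sigma$ with probability at least $1-\delta/2$.

This covers conditionally centered noise bounded by $\sigma$, and exact gradients with $\sigma=0$.

Let $w_t^\star$ minimize $f_t$ on $\mathcal W$. Define

$$\mathrm{err}_t=f_t(w_t)-f_t(w_t^\star),\qquad \text{D-Regret}_T=\sum_{t\in[T]}\mathrm{err}_t .$$

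For $t\ge2$ let $v_t=\sup_{\mathcal W}|f_t-f_{t-1}|$. The variation over the last $k<t$ rounds and the total variation are

$$V(t,k)=\sum_{\tau=t-k+1}^t v_\tau,\qquad V_T=V(T,T-1).$$

The restriction on feedback matters. A learner that sees all of $f_{t-1}$ can play its minimizer and has $\mathrm{err}_t\le2v_t$.

Our benchmark is

$$\mathcal K(\varepsilon)=\min\Big\{\sqrt{\frac{LR^2}{\varepsilon}},\sqrt{\frac L\alpha}\Big\}+\min\Big\{\frac{\sigma^2R^2}{\varepsilon^2},\frac{\sigma^2}{\alpha\varepsilon}\Big\}.$$

Here and below, an entry of a minimum with zero denominator is omitted. Up to logarithms, $\mathcal K(\varepsilon)$ is the optimal dimension-free number of gradients needed to minimize one fixed function to accuracy $\varepsilon$ (Lan 2012; Ghadimi and Lan 2013).

In the method and the proofs we take $L=R=1$. This amounts to replacing $f_t(w)$ by $f_t(Rw)/(LR^2)$, $\alpha$ by $\alpha/L$, and $\sigma$ by $\sigma/(LR)$. In these units $\mathrm{err}_t\le4$.

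## The Proposed Method

### Candidate Learner

There are $N=\lceil2\log_2T\rceil+3$ candidates, and candidate $j$ is responsible for accuracy $\varepsilon_j=2^{3-j}$. Let $\Lambda=C_0\ln(T(1+\sigma)/\delta)$ for an absolute constant $C_0$. The notation $\widetilde O$ hides powers of $\Lambda$.

Candidate $j$ has a radius, a capacity and a rate:

$$\rho_j^2=\min\Big\{4,\frac{6\varepsilon_j}{\alpha}\Big\},\qquad c_j=\frac{\varepsilon_j}{\Lambda^2},\qquad \beta_j=\min\Big\{\frac{\sqrt{c_j}}{\Lambda\rho_j},\frac{c_j^2}{\Lambda^2\sigma^2\rho_j^2}\Big\}.$$

Its steps will have length at most $r_j=\beta_j\rho_j$. The ratio $\varepsilon_j/\rho_j^2=\max\{\varepsilon_j/4,\alpha/6\}$ is nonincreasing in $j$ and at most 1. Hence

$$\Lambda^{-2}\ge\beta_1\ge\dots\ge\beta_N,\qquad r_j^2\le\frac{c_j}{\Lambda^2},\qquad \sigma^2r_j^2\le\frac{\beta_jc_j^2}{\Lambda^2}.\tag{2}$$

Put $\zeta=(3+\sigma)e^{-\Lambda}$. We take $C_0$ large enough that

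$$\Lambda\ge24N\ge120,\qquad TNe^{-\Lambda}\le\delta/2,\qquad N\zeta\le\beta_Nc_N.\tag{3}$$

The last condition can be met because $1/(\beta_Nc_N)$ is bounded by a polynomial in $T$, $\sigma$ and $\Lambda$.

We now drop the index $j$. A candidate stores a point $\hat z_t$ and a number $q_t\in[e^{-\Lambda},1]$. Let $\operatorname{clip}$ denote projection onto this interval, and set

$$\eta=\beta\rho^2/c,\qquad \mathcal Z_t=\{z\in\mathcal W:\|z-w_{t-1}\|\le\rho\}.$$

Before round $t$, the candidate computes a step $h_t$ and a gate $p_t$:

$$\begin{aligned}z_t&=\Pi_{\mathcal Z_t}(\hat z_{t-1}-\eta g_{t-1}),\qquad h_t=\beta(z_t-w_{t-1}),\\ p_t&=\operatorname{clip}\big(q_{t-1}\exp(-\langle g_{t-1},h_t\rangle/c)\big).\end{aligned}\tag{4}$$

After $g_t$ arrives, it updates

$$\begin{aligned}\hat z_t&=\Pi_{\mathcal Z_t}(\hat z_{t-1}-\eta g_t),\\ q_t&=\operatorname{clip}\big(q_{t-1}\exp(-\langle g_t,h_t\rangle/c-9\beta)\big).\end{aligned}\tag{5}$$

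The term $9\beta$ closes the gate when the proposed steps stop making progress.

### Combining the Candidates

The learner adds the gated steps.

**Algorithm 1** (Gated accelerated tracking)

1. Play $w_1=0$ and receive $g_1$. Set $\hat z_1^j=0$ and $q_1^j=e^{-\Lambda}$ for all $j\in[N]$.
2. For $t=2,\dots,T$:
   - Compute $h_t^j$ and $p_t^j$ for all $j$ by Eqn. (4).
   - Play $w_t=w_{t-1}+\sum_jp_t^jh_t^j$ and receive $g_t$.
   - Update every candidate by Eqn. (5).

Since $\sum_j\beta_j\le1$, the point $w_t$ is a convex combination of $w_{t-1}$ and the $z_t^j$, so it lies in $\mathcal W$. A round uses one gradient and $2N$ projections onto intersections of two balls. No function values are needed.

## Theoretical Analysis

We first bound the error of each round. We then derive the dynamic regret, prove the lower bound, and return to ODM.

### Error at Every Round

The first lemma controls the change between consecutive gradients. Let

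$$\begin{aligned}d_t&=\|\nabla f_t(w_t)-\nabla f_{t-1}(w_{t-1})\|,\\ b_t&=f_t(w_{t-1})-f_t(w_t)+\langle\nabla f_t(w_t),w_t-w_{t-1}\rangle\ge0.\end{aligned}$$

**Lemma 1.** *For $t\ge2$ we have $d_t^2\le4b_t+32v_t$.*

*Proof.* Smoothness and convexity give $\|\nabla f_t(w_t)-\nabla f_t(w_{t-1})\|^2\le2b_t$ (Nesterov 2004, Theorem 2.1.5). It therefore suffices to show that $\phi=f_t-f_{t-1}$ satisfies $\|\nabla\phi\|\le4\sqrt{v_t}$ on $\mathcal W$. This is clear if $v_t=0$, and it follows from Assumption 1 if $v_t\ge1$.

Otherwise fix $w\in\mathcal W$, and put $s=\sqrt{v_t}$ and $w'=(1-s)w$. For any unit vector $\nu$, both $w'\pm s\nu$ lie in $\mathcal W$. Since $\nabla\phi$ is 2-Lipschitz,

$$2s\langle\nabla\phi(w'),\nu\rangle\le\phi(w'+s\nu)-\phi(w'-s\nu)+2s^2\le4s^2 .$$

Thus $\|\nabla\phi(w')\|\le2s$, and $\|\nabla\phi(w)\|\le2s+2\|w-w'\|\le4s$. □

Both parts of a candidate are optimistic mirror descent updates (Rakhlin and Sridharan 2013). We use their standard one-step inequality.

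**Lemma 2.** *Let $B$ be a Bregman divergence and $\mathcal Z$ a closed convex set. Let $x$ and $\hat x^+$ minimize $\langle m,\cdot\rangle+B(\cdot,\hat x)$ and $\langle l,\cdot\rangle+B(\cdot,\hat x)$ over $\mathcal Z$, respectively. Then for all $u\in\mathcal Z$,*

$$\langle l,x-u\rangle\le B(u,\hat x)-B(u,\hat x^+)+\langle l-m,x-\hat x^+\rangle-B(\hat x^+,x)-B(x,\hat x).$$

*Proof.* The optimality conditions and the three-point identity give

$$\begin{aligned}\langle l,\hat x^+-u\rangle&\le B(u,\hat x)-B(u,\hat x^+)-B(\hat x^+,\hat x),\\ \langle m,x-\hat x^+\rangle&\le B(\hat x^+,\hat x)-B(\hat x^+,x)-B(x,\hat x).\end{aligned}$$

Add these, and add $\langle l-m,x-\hat x^+\rangle$ to both sides. The argument does not require $\hat x\in\mathcal Z$. □

From now on, $B(p,q)=p\ln(p/q)-p+q$. For a candidate and a point $u$, define

$$W_t=(1+2\beta)cq_t,\qquad U_t=cB(1,q_t)+\frac{c}{2\rho^2}\|u-\hat z_t\|^2 .$$

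We call $W_t$ the candidate's *reserve*. We always have $0\le W_t\le2c$. If $t\ge2$ and $u\in\mathcal Z_t$, then $0\le U_t\le(\Lambda+2)c$.

The next lemma gives two guarantees. Harm done by a candidate is paid from its reserve, which decays at rate $\beta$. The candidate also does nearly as well as a step toward any nearby $u$.

**Lemma 3.** *Let $t\ge2$, suppose $\|\xi_{t-1}\|,\|\xi_t\|\le\sigma$, and put $\pi_t=3d_t^2/\Lambda^2$. Every candidate satisfies*

$$p_t\langle g_t,h_t\rangle+W_t-(1-\beta)W_{t-1}\le-\beta cp_t-cB(p_t,q_{t-1})+4\pi_t+\zeta,\tag{6}$$

*and, for every $u\in\mathcal Z_t$,*

$$p_t\langle g_t,h_t\rangle+U_t-U_{t-1}\le\beta\langle g_t,u-w_{t-1}\rangle+10\beta c+4\pi_t .\tag{7}$$

*Proof.* Write

$$l=\langle g_t,h_t\rangle,\qquad a=\frac{\langle g_t-g_{t-1},h_t\rangle}{c}+9\beta,\qquad S=a(p_t-q_t)-B(q_t,p_t).$$

Lemma 2, applied to the gate, gives for each $p\in[e^{-\Lambda},1]$

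$$(l+9\beta c)(p_t-p)\le cB(p,q_{t-1})-cB(p,q_t)+cS-cB(p_t,q_{t-1}).\tag{8}$$

We have $\|g_t-g_{t-1}\|\le d_t+2\sigma$ and $\|h_t\|\le r$. By Eqn. (2),

$$ca^2\le\frac{3r^2d_t^2}{c}+\frac{12\sigma^2r^2}{c}+243c\beta^2\le\pi_t+\frac{255\beta c}{\Lambda^2}\le\pi_t+\frac{\beta c}{2}.$$

If $|a|\le1$, maximizing $S$ over $q_t>0$ gives $S\le p_t(e^{-a}-1+a)\le p_ta^2$. Also $q_t\le e^{|a|}p_t\le3p_t$, because clipping is 1-Lipschitz on the logarithmic scale.

If $|a|>1$, then $S\le|a|\le a^2$, and the last display implies $c\le ca^2\le2\pi_t$.

In both cases,

$$cS\le2\pi_t+\tfrac12\beta cp_t,\qquad 2\beta cq_t\le6\beta cp_t+2\pi_t.\tag{9}$$

To prove Eqn. (6), take $p=e^{-\Lambda}$ in Eqn. (8). Then

$$B(p,q_{t-1})-B(p,q_t)\le q_{t-1}-q_t+p\Lambda,\qquad p(|l|+9\beta c+c\Lambda)\le\zeta .$$

Using both parts of Eqn. (9), we get

$$p_tl+(1+2\beta)cq_t-cq_{t-1}\le-\tfrac52\beta cp_t-cB(p_t,q_{t-1})+4\pi_t+\zeta .$$

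Eqn. (6) follows because $cq_{t-1}=W_{t-1}/(1+2\beta)\le(1-\beta)W_{t-1}$.

To prove Eqn. (7), take $p=1$ in Eqn. (8). This gives

$$p_tl\le l+cB(1,q_{t-1})-cB(1,q_t)+\tfrac{19}2\beta c+2\pi_t .$$

Now apply Lemma 2 to $z_t$ with the Euclidean divergence, and multiply by $\beta/\eta=c/\rho^2$:

$$\beta\langle g_t,z_t-u\rangle\le\frac{c}{2\rho^2}\big(\|u-\hat z_{t-1}\|^2-\|u-\hat z_t\|^2\big)+\frac{r^2}{2c}\|g_t-g_{t-1}\|^2 .$$

By Eqn. (2), the last term is at most $\pi_t+\beta c/2$. Substituting $l=\beta\langle g_t,z_t-u\rangle+\beta\langle g_t,u-w_{t-1}\rangle$ completes the proof. □

We can now state the main theorem, in the original units.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following property with probability at least $1-\delta$. For all $t\le T$, all $\varepsilon\ge LR^2/T^2$ and all integers $k$ with $\Lambda^7\mathcal K(\varepsilon)\le k<t$,*

$$f_t(w_t)-f_t(w_t^\star)\le2\varepsilon+20\,V(t,k).$$

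*Proof.* Define

$$E_t=\mathrm{err}_t+\sum_{i\in[N]}W_t^i,\qquad k_j=\lceil3/\beta_j\rceil,\qquad K_j=\sum_{i=1}^j(k_i+1).$$

We show that, on one event of probability at least $1-\delta$, the following holds for $j=0,\dots,N$ and all $t$:

$$t>K_j\ \text{ and }\ V(t,K_j)\le\varepsilon_j/10\quad\Longrightarrow\quad E_t\le\varepsilon_j.\tag{10}$$

*Step 1: the event.* Fix $j\in[N]$ and $t>K_j$, and put $u=w_t^\star$. For $t-k_j<\tau\le t$, let

$$\omega_\tau=(1-\beta_j)^{t-\tau},\qquad \mathcal I_\tau=\{i\ne j:\ p_\tau^i\le e^2q_{\tau-1}^i\},$$

$$y_\tau=\sum_{i\in\mathcal I_\tau}p_\tau^ih_\tau^i+p_\tau^jh_\tau^j-\beta_j(u-w_{\tau-1}).$$

The vector $y_\tau$ is determined before $\xi_\tau$ is drawn. For $\gamma=\Lambda^2/(15\varepsilon_j)$, Assumption 2 implies that

$$\exp\sum_\tau\Big(-\gamma\omega_\tau\langle\xi_\tau,y_\tau\rangle-\tfrac12\gamma^2\omega_\tau^2\sigma^2\|y_\tau\|^2\Big)$$

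has mean at most 1. By Markov's inequality and $\omega_\tau\le1$, with probability at least $1-e^{-\Lambda}$,

$$-\sum_\tau\omega_\tau\langle\xi_\tau,y_\tau\rangle\le\frac{\Lambda^2}{30\varepsilon_j}\sum_\tau\omega_\tau\sigma^2\|y_\tau\|^2+\frac{15\varepsilon_j}{\Lambda}.\tag{11}$$

We work on the event that Eqn. (11) holds for all pairs $(t,j)$ and that $\max_t\|\xi_t\|\le\sigma$. By Eqn. (3), it has probability at least $1-\delta$.

We prove Eqn. (10) by induction on $j$. For $j=0$ it holds because $E_t\le4+2\sum_ic_i\le8=\varepsilon_0$. Suppose it holds for $j-1$, and let $t$ satisfy its hypotheses for $j$. Abbreviate $\beta=\beta_j$ and $c=c_j$.

*Step 2: the minimizer is within reach.* Let $t-k_j-1\le\tau\le t$. Then $\tau>K_{j-1}$ and $V(\tau,K_{j-1})\le V(t,K_j)$. The induction hypothesis gives

$$E_\tau\le2\varepsilon_j .\tag{12}$$

By strong convexity,

$$\tfrac\alpha2\|w_\tau-u\|^2\le f_t(w_\tau)-f_t(u)\le\mathrm{err}_\tau+2V(t,K_j)\le3\varepsilon_j .$$

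Also $\|w_\tau-u\|\le2$, so $\|w_\tau-u\|\le\rho_j$. Therefore $u\in\mathcal Z_\tau^j$ and $U_\tau^j\le(\Lambda+2)c$ for $t-k_j\le\tau\le t$.

*Step 3: a contracting potential.* Put

$$F_\tau=f_\tau(w_\tau)-f_\tau(u),\qquad \Phi_\tau=F_\tau+U_\tau^j+\sum_{i\ne j}W_\tau^i,\qquad A_\tau=\sum_{i\ne j}\beta_ic_ip_\tau^i .$$

Let $t-k_j<\tau\le t$. The definition of $b_\tau$ and convexity give, respectively,

$$\begin{aligned}F_\tau-F_{\tau-1}&\le\langle\nabla f_\tau(w_\tau),w_\tau-w_{\tau-1}\rangle-b_\tau+2v_\tau,\\ F_\tau&\le\langle\nabla f_\tau(w_\tau),w_\tau-u\rangle .\end{aligned}$$

Combining them with weights $1-\beta$ and $\beta$ yields

$$F_\tau-(1-\beta)F_{\tau-1}\le\Big\langle g_\tau-\xi_\tau,\ \sum_ip_\tau^ih_\tau^i-\beta(u-w_{\tau-1})\Big\rangle-\frac{b_\tau}2+2v_\tau .$$

Add Eqn. (7) for candidate $j$ and Eqn. (6) for every other candidate. All terms containing $g_\tau$ cancel. We bound the remaining terms as follows.

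- For $i<j$ we have $\beta_i\ge\beta$, so replacing the decay rate $\beta_i$ by $\beta$ costs nothing. For $i>j$ the replacement costs at most $2\beta\sum_{i>j}c_i\le2\beta c$ in total.
- Replacing $U^j_{\tau-1}$ by $(1-\beta)U^j_{\tau-1}$ costs at most $(\Lambda+2)\beta c$.
- Eqn. (3) and Lemma 1 give $4N\pi_\tau\le d_\tau^2/8\le b_\tau/2+4v_\tau$ and $N\zeta\le\beta c$.
- If $i\ne j$ and $i\notin\mathcal I_\tau$, then $B(p_\tau^i,q_{\tau-1}^i)\ge p_\tau^i$, while $|\langle\xi_\tau,h_\tau^i\rangle|\le\sigma r_i\le c_i$. The negative divergence term in Eqn. (6) therefore absorbs this candidate's noise term.

We obtain

$$\Phi_\tau-(1-\beta)\Phi_{\tau-1}\le6v_\tau+(\Lambda+15)\beta c-A_\tau-\langle\xi_\tau,y_\tau\rangle .\tag{13}$$

*Step 4: the remaining noise.* By Eqn. (12),

$$\sum_{i\in\mathcal I_\tau}c_ip_\tau^i\le e^2E_{\tau-1}\le15\varepsilon_j .$$

Eqn. (2) and the Cauchy–Schwarz inequality then give

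$$\Big(\sum_{i\in\mathcal I_\tau}p_\tau^i\sigma r_i\Big)^2\le\frac{A_\tau}{\Lambda^2}\sum_{i\in\mathcal I_\tau}c_ip_\tau^i\le\frac{15\varepsilon_jA_\tau}{\Lambda^2}.$$

The other two terms of $y_\tau$ have norm at most $r_j$ each. Hence

$$\sigma^2\|y_\tau\|^2\le\frac{\varepsilon_j}{\Lambda^2}\,(30A_\tau+8\beta c).$$

So the right side of Eqn. (11) is at most $\sum_\tau\omega_\tau(A_\tau+\beta c)+15\varepsilon_j/\Lambda$.

*Step 5: summation.* Multiply Eqn. (13) by $\omega_\tau$ and sum. The terms $A_\tau$ cancel against the bound from Step 4. We have $\sum_\tau\omega_\tau\le1/\beta$ and $\Phi_{t-k_j}\le2\varepsilon_j+(\Lambda+2)c\le3\varepsilon_j$. Thus

$$\Phi_t\le3e^{-3}\varepsilon_j+0.6\,\varepsilon_j+(\Lambda+16)c+15\varepsilon_j/\Lambda .$$

Since $F_t=\mathrm{err}_t$,

$$E_t\le\Phi_t+2c\le(0.75+17/\Lambda)\,\varepsilon_j\le\varepsilon_j .$$

This proves Eqn. (10).

Finally, take $t,\varepsilon,k$ as in the theorem and put $\varepsilon'=\max\{\varepsilon,10V(t,k)\}$. If $\varepsilon'>4$, the claim follows from $\mathrm{err}_t\le4$. Otherwise choose $j\in[N]$ with $\varepsilon'\le\varepsilon_j\le2\varepsilon'$. The parameter choices give $1/\beta_j\le6\Lambda^6\mathcal K(\varepsilon_j)$, and $\mathcal K$ is nonincreasing. Therefore

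$$K_j\le4N/\beta_j\le\Lambda^7\mathcal K(\varepsilon)\le k .$$

Eqn. (10) now gives $\mathrm{err}_t\le\varepsilon_j\le2\varepsilon'$. □

### Dynamic Regret

Theorem 1 holds for all windows together, so the best window can be chosen in the analysis.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the dynamic regret of Algorithm 1 is*

$$\widetilde O\Big(LR^2+(LR^2T)^{1/3}V_T^{2/3}+\sigma R\sqrt T+(\sigma RT)^{2/3}V_T^{1/3}\Big).$$

*If $\alpha>0$, it is also*

$$\widetilde O\Big(LR^2+\sqrt{L/\alpha}\;V_T+\sigma^2/\alpha+\sigma\sqrt{TV_T/\alpha}\Big).$$

*Proof.* For $1\le k<t$, Theorem 1 with $\varepsilon=4\Lambda^{14}/k^2+2\Lambda^4\sigma/\sqrt k$ gives

$$\mathrm{err}_t\le\widetilde O\big(k^{-2}+\sigma k^{-1/2}\big)+20V(t,k).\tag{14}$$

Fix $k\ge1$ and use the window $\min\{k,t-1\}$ at each round $t\ge2$. Each $v_\tau$ is counted at most $k$ times, so

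$$\text{D-Regret}_T\le\widetilde O\big(1+T/k^2+\sigma\sqrt T+\sigma T/\sqrt k\big)+20kV_T .$$

If $0<V_T\le T$, take $k=\lceil(T/V_T)^{1/3}+(\sigma T/V_T)^{2/3}\rceil$. If $V_T=0$, take $k=T$. If $V_T>T$, use $\text{D-Regret}_T\le4T$. This proves the first bound.

Now let $\alpha>0$ and $k_0=\lceil2\Lambda^7/\sqrt\alpha\rceil$. For $k_0\le k<t$, Theorem 1 with $\varepsilon=T^{-2}+2\Lambda^7\sigma^2/(\alpha k)$ gives

$$\mathrm{err}_t\le\frac2{T^2}+\frac{4\Lambda^7\sigma^2}{\alpha k}+20V(t,k).\tag{15}$$

Fix $k\ge k_0$ and use the same windows as before, applying Eqn. (14) for $t\le k_0$ and Eqn. (15) afterwards. Apart from variation, the early rounds contribute $\widetilde O(1+\sigma\sqrt{k_0})=\widetilde O(1+\sigma^2/\alpha)$. Hence

$$\text{D-Regret}_T\le\widetilde O\Big(1+\frac{\sigma^2}{\alpha}+\frac{\sigma^2T}{\alpha k}\Big)+20kV_T .$$

Take $k=k_0+\lceil\sigma\sqrt{T/(\alpha V_T)}\rceil$, or $k=k_0+T$ if $V_T=0$. □

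### Lower Bound

Replacing one static hard instance by another can cost much more variation than the error it causes. We therefore keep all the curvature fixed and change only a small linear term. The construction modifies the chain of Nesterov (2004). It handles randomized learners through a flat region, as in Woodworth and Srebro (2016), and the insensitive square penalty of ODM provides that region.

**Theorem 3.** *Let $0\le\alpha\le L/80$, $LR^2\le V\le LR^2T/8$ and $n\ge1000\,T^3$. Consider any randomized learner that observes $f_t(w_t)$ and $\nabla f_t(w_t)$ exactly and may know $V$. There is a sequence satisfying Assumption 1, with $V_T\le V$, for which*

$$\mathbb E\,\text{D-Regret}_T\ge\frac1{600}\min\Big\{\sqrt{L/\alpha}\;V,\ (LR^2T)^{1/3}V^{2/3}\Big\}.$$

*Proof.* Set

$$k=\Big\lfloor\min\big\{(80\alpha)^{-1/2},\ \tfrac12(T/V)^{1/3}\big\}\Big\rfloor\ge1,\qquad M=\lfloor8k^2V\rfloor,$$

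$$\varepsilon=\frac1{16k^2},\qquad \theta=\frac1{10(k+1)\sqrt k},\qquad \chi(z)=[|z|-\theta]_+^2 .$$

Then $Mk\le T$. Draw a uniformly random orthonormal family $u_{m,i}$, where $m\in[M]$ and $0\le i\le k$. It has at most $2T$ members. Writing $x_{m,i}=\langle u_{m,i},w\rangle$, define

$$H(w)=\frac\alpha2\|w\|^2+\frac1{16}\sum_{m\in[M]}\Big(\chi\Big(\frac{x_{m,0}}{\sqrt k}-x_{m,1}\Big)+\sum_{i=1}^{k-1}\chi(x_{m,i}-x_{m,i+1})\Big).$$

Divide the first $Mk$ rounds into $M$ blocks of length $k$. In block $m$ use $f_t=H-\varepsilon x_{m,0}$, and keep the last function in any remaining rounds.

*The sequence is admissible.* The linear map from $w$ to the arguments of $\chi$ has norm at most 2, and $\chi'$ is 2-Lipschitz. Thus $f_t$ is $\alpha$-strongly convex and $(\alpha+1/2)$-smooth. Its gradient at the origin has norm $\varepsilon$, so Assumption 1 holds. Moreover, $V_T\le2\varepsilon M\le V$.

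*Each round reveals one direction.* At the $s$-th round of block $m$, call a vector *hidden* if it belongs to a later block or is $u_{m,i}$ with $i\ge s-1$. Consider a modified oracle that omits every penalty term whose two vectors are both hidden. Its answer involves only the non-hidden vectors and $u_{m,s-1}$.

Against this oracle, each query is therefore a function of the non-hidden vectors and the learner's randomness. Given these, a hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-2T$. By Chebyshev's inequality, its inner product with the query exceeds $\theta/2$ in absolute value with probability at most $4/(\theta^2(n-2T))$.

There are at most $2T^2$ pairs of a query and a hidden vector, and $\theta^{-2}\le400k^3\le50T$. So with probability at least $1/2$, no such inner product exceeds $\theta/2$ in absolute value. On this event every omitted term has zero value and zero gradient. The modified run then coincides with the true run.

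*Every round of a block has large error.* On this event, each query in block $m$ has $|x_{m,k}|\le\theta/2$. The $k$ arguments of $\chi$ in that block sum to $x_{m,0}/\sqrt k-x_{m,k}$. By the Cauchy–Schwarz inequality, their penalties sum to at least

$$\frac1k\Big[\frac{x_{m,0}}{\sqrt k}-(k+1)\theta\Big]_+^2=\frac{[x_{m,0}-0.1]_+^2}{k^2}.$$

Hence

$$f_t(w_t)\ge\varepsilon[x_{m,0}-0.1]_+^2-\varepsilon x_{m,0}\ge-0.35\,\varepsilon .$$

On the other hand, all penalties vanish at the unit vector $\big(u_{m,0}+k^{-1/2}\sum_{i=1}^ku_{m,i}\big)/\sqrt2$. Since $\alpha\le\varepsilon/5$,

$$f_t(w_t^\star)\le\alpha/2-\varepsilon/\sqrt2\le-0.6\,\varepsilon .$$

The regret on this event is thus at least $Mk\varepsilon/4\ge kV/16$. Regret is always nonnegative, so some fixed orthonormal family gives expected regret at least $kV/32$. Substituting the value of $k$ proves the claim. □

In the range of Theorem 3, the minimax dynamic regret with exact gradients is therefore

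$$\widetilde\Theta\Big(\min\big\{\sqrt{L/\alpha}\;V,\ (LR^2T)^{1/3}V^{2/3}\big\}\Big).$$

Not knowing $V$ costs at most logarithmic factors.

### Excess Risk

Consider the ODM risk (1) with $\|x\|\le1$. It has $\alpha=1$ and $L=1+2\lambda/(1-\theta)^2$. Since $f_t(0)=\lambda$, its unconstrained minimizer lies in the ball of radius $R=\sqrt{2\lambda}$. Assumption 1 therefore holds when the distributions $\mathcal D_t$ are fixed in advance.

Suppose $g_t$ is computed from $m$ fresh independent examples from $\mathcal D_t$. The random part of each example's gradient has norm at most $L(1+R)$. Hoeffding's inequality and its Hilbert space version (Pinelis 1994) give Assumption 2 with

$$\sigma=O\big(L(1+R)\sqrt{\ln(T/\delta)/m}\big).$$

**Corollary 1.** *In this setting, the following holds with probability at least $1-\delta$ for all $t\le T$ and all integers $k$ with $2\Lambda^7\sqrt L\le k<t$. If $\mathcal D_{t-k}=\dots=\mathcal D_t$, then*

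$$f_t(w_t)-\min_{w\in\mathbb R^n}f_t(w)\le\frac{4\Lambda^7\sigma^2}{k}+\frac{2LR^2}{T^2}.$$

*Proof.* This is Eqn. (15) in the original units, with $V(t,k)=0$. □

Zhang, Zhao, and Jin (2020) bound the expected excess risk of epoch averages when the stationary epochs have equal length and coincide with the restarts. Corollary 1 applies to the classifier actually played, and the change points may be arbitrary and unknown.

## Conclusions

For smooth convex losses on a ball, one gradient per round suffices to match the best static first-order guarantee on every recent window. The cost is logarithmic factors and the variation within that window. With exact gradients in high dimension, this determines the minimax dynamic regret up to logarithms in the range of Theorem 3.

The results have several limitations. The method needs $L$, $\alpha$ and $\sigma$. Its logarithmic factors are large, and we report no experiments. The lower bound concerns the whole class of smooth losses, so the special structure of ODM may permit a better dependence on $\lambda$. Adapting at every round to an unknown noise level remains open.
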